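# When More Data Hurts a Planner: A Square-Root Law for the Planning Horizon

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A planner that works with an estimated model may profit from a guidance discount factor $\gamma$ below the discount factor $\gamma_e$ by which it is judged. The results of Jiang, Kulesza, Singh and Lewis suggest that more data should lower the loss and call for a larger $\gamma$. We determine how much of this holds in every MDP, for finite MDPs with bounded rewards, independent samples from each state-action pair, and fixed $\gamma_e$.

Suppose the number of samples per pair grows from $n$ to $n'\ge 2n$ while the guidance discount changes arbitrarily. We give a formula for the largest possible *increase* in expected planning loss. For $n$ above an absolute constant and MDPs of size polynomial in $n'$, it is tight up to one logarithmic factor. If $\sqrt n\,(\gamma_e-\gamma)$ is held constant, the increase is $\tilde O(1/\sqrt{nn'})$, a factor $\sqrt n$ below what minimax bounds give.

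When the loss and $\gamma_e-\gamma$ are both of order $n^{-1/2}$, this square-root law is the only constraint. Every finite table of losses that obeys it arises in the limit, up to a constant multiple. In particular, the best of a given list of horizons can shrink as the data grow.

**Categories and Subject Descriptors:** I.2.6 [Artificial Intelligence]: Learning

**Keywords:** Certainty equivalence; discount factor; learning curves; lower bounds

## 1. INTRODUCTION

A certainty-equivalence planner departs from the true problem in two ways. Its model is estimated from $n$ samples per state-action pair, and its discount factor $\gamma$ may fall short of the evaluation discount factor $\gamma_e$. Jiang et al. [1] showed that the second departure can compensate for the first. Their loss bound decreases with $n$, and its minimizer in $\gamma$ increases with $n$. On random MDPs they observed both trends in the loss itself.

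Can these statements about a bound be improved to statements about the loss? Later work has sharpened the estimation term to the minimax rate [2, 3, 4, 5]. For fixed $\gamma_e$, the loss is now known to be $\tilde O(n^{-1/2})+O(\gamma_e-\gamma)$. Such a bound does not compare two planners on the same MDP. It allows the loss to be zero with $n$ samples and as large as the bound with $2n$.

In this paper we make that comparison. Represent a planner by the point $(n^{-1/2},\,\gamma_e-\gamma)$, so that the origin is exact planning. Collecting data and changing the horizon moves this point. When the data at least double, the worst-case increase in loss is, to first order and up to a logarithm, proportional to *the distance by which the move, continued in a straight line, misses the origin*.

A move aimed at the origin costs only a second-order amount in every MDP of polynomial size. For example, with four times the data one can halve $\gamma_e-\gamma$. Closing that gap too slowly can be harmful, and so can closing it too quickly.

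These are worst-case results. The examples depend on the sample sizes being compared, and the upper and lower bounds do not match in their dependence on $\gamma_e$.

Section 2 gives definitions. Section 3 states the upper bound, and Section 4 proves the matching lower bound. Section 5 treats horizon schedules and characterizes the loss tables that can occur.

## 2. PRELIMINARIES: COMPARING TWO PLANNERS

Let $M$ be an MDP with finite state and action spaces $S$ and $A$, transition function $T$, and possibly random rewards in $[0,1]$ with mean $R$. Write $V^\pi_{M,\gamma}$ for the value of a policy $\pi$ at discount $\gamma$, and $V^*_{M,\gamma}$ for the optimal value. Fix $\gamma_e\in(0,1)$ and let $H=1/(1-\gamma_e)$. The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences.

**Settings.** A *setting* is a pair $(n,\gamma)$ with $0<\gamma\le\gamma_e$. The planner receives $n$ samples $(r,s')$ from each state-action pair, all independent. It forms the empirical model $\widehat M$, with rewards $\widehat R$ and transitions $\widehat T$. It then returns a policy $\hat\pi$ that is optimal for $\widehat M$ at discount $\gamma$. Our results hold for every tie-breaking rule.

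**Loss and harm.** We use the expectation of the planning loss of [1]:

$$L_M(n,\gamma)=\mathbb E\,\big\|V^*_{M,\gamma_e}-V^{\hat\pi}_{M,\gamma_e}\big\|_\infty .$$

For two settings with $n<n'$, the *harm* of moving from the first to the second is

$$\mathrm{Harm}_M=L_M(n',\gamma')-L_M(n,\gamma).$$

This quantity is the same whether or not the second dataset extends the first.

**The error plane.** Put

$$t=n^{-1/2},\qquad \eta=\gamma_e-\gamma,\qquad p=(t,\eta),$$

and define $p'=(t',\eta')$ likewise. Let $q$ be the point nearest to the origin on the ray $\{p'+u(p'-p):u\ge0\}$. With $|\cdot|$ the Euclidean norm, define

$$D=|q|,\qquad \rho=D+tt'+\eta\eta'. \tag{1}$$

Thus $D=0$ exactly when $\eta\sqrt n=\eta'\sqrt{n'}$. If the horizon is left unchanged, then $D=\eta$.

## 3. HARM BOUND

Our first result bounds the harm by $\rho$, with only logarithmic dependence on the size of the MDP.

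**Theorem 1.** *Let $M$ be a finite MDP, let $(n,\gamma)$ and $(n',\gamma')$ be settings with $n<n'$, and put $\kappa=n'/(n'-n)$. For every $\delta\in(0,1)$, the two datasets can be coupled so that, with probability at least $1-\delta$, the returned policies $\hat\pi$ and $\hat\pi'$ satisfy*

$$V^{\hat\pi'}_{M,\gamma_e}(s)\ \ge\ V^{\hat\pi}_{M,\gamma_e}(s)-C\kappa H^3\rho\,\log\frac{|S||A|n'}{\delta}\qquad\text{for all } s\in S. \tag{2}$$

*Consequently,*

$$\mathrm{Harm}_M\le C\kappa H^3\rho\,\log(|S||A|n'). \tag{3}$$

The proof is in Appendix A. The idea is that, to first order, the planner solves the true MDP with a perturbed reward $R+th_1+\eta h_2$. Under a suitable coupling, the tables $h_1$ and $h_2$ are the same in both settings. Moving $p$ toward the origin then scales the whole perturbation down. Scaling down a perturbation of an objective cannot worsen the true value of the maximizer.

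The theorem is informative even when the horizon is not shortened. If $\gamma=\gamma'=\gamma_e$, doubling the data raises the expected loss by at most $\tilde O(H^3/n)$. This is the square of the minimax loss $\tilde\Theta(\sqrt{H^3/n})$.

## 4. MATCHING LOWER BOUND

**Theorem 2.** *There is an absolute constant $n_0$ with the following property. For any two settings with $n\ge n_0$ and $n'\ge2n$, some MDP with two actions, at most $2n'+12$ states, and deterministic rewards has*

$$\mathrm{Harm}_M\ge c\,\gamma_e^3\,\rho .$$

Here $\kappa\le2$. For fixed $\gamma_e$, Theorems 1 and 2 therefore determine the worst-case harm over MDPs of size polynomial in $n'$ to within a factor $O(\log n')$.

In constructions we allow rewards in a symmetric interval and then map all rewards into $[0,1]$ by one increasing affine map. This preserves the optimal policies of every model at every discount, and rescales the loss.

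The main tool is an MDP with one consequential decision, whose options respond to $t$ and $\eta$ in a prescribed way. The response to $t$ comes from the optimizer's curse [8]: a choice between equally good actions looks better in the data than it is.

**Lemma 1.** *Fix an integer $W\ge1$ and $k\ge2$ options $(d_i,w_i)\in\mathbb R\times\mathbb R^2$. Suppose that $w_{i1}\ge0$ and that all entries have absolute value at most $B$. There is an MDP with $k$ actions, $k(W+5)+2$ states, and deterministic rewards in $[0,1]$ such that, in every setting with $n\le W$:*

1. *The planner selects an option maximizing the score $d_i+w_{i1}X_i+w_{i2}\eta$, where the random variables $X_i$ satisfy $\mathbb E(X_i-t)^2\le C_1t^4$ for an absolute constant $C_1$.*
2. *Selecting option $i$ gives planning loss $\dfrac{\gamma_e^3}{20B}\big(\max_jd_j-d_i\big)$.*

PROOF. There is a root, an absorbing sink, and one branch per option. Action $i$ at the root enters branch $i$. Omitting the index $i$, a branch has four stages.

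- The entry state moves to one of $W$ leaves, uniformly at random.
- Each leaf has two actions. One moves to $z_0$. The other moves to $z_1$ or $z_{-1}$ with equal probability.
- State $z_j$ pays $d+w_2\gamma_e+j\sqrt{2\pi}\,w_1$ and moves to a final state.
- The final state pays $-w_2$ and moves to the sink.

The other rewards on these actions, and on the sink's loop, are zero. Every action not mentioned pays $-10B$ and leads to the sink. Such an action is never optimal in $M$ or $\widehat M$, because the absolute rewards along a branch sum to less than $6B$.

In $M$, the two actions at a leaf have equal value. Loss therefore arises only at the root, where action $i$ has value $\gamma_e^3d_i$. The map $r\mapsto\frac12+\frac r{20B}$ gives claim 2.

For claim 1, let $\bar Y_y$ be the mean of the $n$ signs observed at leaf $y$. Before rescaling, the empirical value of that leaf is

$$\gamma\big(d+w_2\eta+\sqrt{2\pi}\,w_1(\bar Y_y)_+\big).$$

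The root action thus has empirical value $\gamma^3(d+w_1X+w_2\eta)$, where

$$X=\sqrt{2\pi}\sum_y\omega_y(\bar Y_y)_+$$

and $\omega_y$ are the empirical transition frequencies at the entry state.

De Moivre's formula for the binomial mean absolute deviation [9] gives

$$\beta(n):=\mathbb E(\bar Y_y)_+=\tfrac12\binom{2j}{j}4^{-j},\qquad j=\lfloor n/2\rfloor. \tag{4}$$

By Stirling's formula, $\mathbb EX=t+O(t^3)$.

The leaf variables are i.i.d. and independent of $\omega$. Averaging them multiplies their variance by

$$\mathbb E\sum_y\omega_y^2\le\frac1n+\frac1W\le\frac2n. \tag{5}$$

Each has variance at most $1/n$, so $\operatorname{Var}X\le4\pi t^4$. □

PROOF OF THEOREM 2. We treat the three terms of $\rho$ in turn.

*The term $tt'$.* Put $\theta=1/(200n)$ and $g=\frac1{20}\sqrt{\theta/n'}$. The root has two actions, each yielding a single payment one step later. The safe action yields $\theta+g$. The risky action leads to a state paying $1$ with probability $\theta$, and to a state paying $0$ otherwise. The planner's decision does not depend on its discount, and the risky action loses $\gamma_eg$.

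With $n$ samples, the risky action can be chosen only if a success is observed. This has probability at most $1/200$.

With $n'$ samples, let $U$ be the number of successes and let $\mu=n'\theta\ge1/100$. The risky action is chosen if $U>\mu+\sqrt\mu/20$. This event has probability at least $1/112$:

- If $\mu\le1/2$, it is the event $U\ge1$, whose probability is at least $1-e^{-1/100}>1/112$.
- If $\mu>1/2$, standardize $U$ to a variable $Y$ of mean zero and variance one. Since $\operatorname{Var}U\ge\mu/2$, we have $\mathbb EY^4\le3+1/\operatorname{Var}U\le7$. Hölder's inequality gives $\mathbb EY_+=\frac12\mathbb E|Y|\ge1/(2\sqrt7)$. By the Paley–Zygmund inequality, $Y>1/(4\sqrt7)$ with probability at least $1/112$, and this implies the event.

Hence the harm is at least $\gamma_eg\,(\frac1{112}-\frac1{200})\ge c\gamma_e\,tt'$.

*The term $\eta\eta'$.* If $\gamma=\gamma'$, then $\eta\eta'\le\eta=D$, and no example is needed. Otherwise assume $\eta\eta'>0$ and define

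$$f(z)=(z-\gamma)(z-\gamma')+\epsilon\,\operatorname{sgn}(\gamma-\gamma')\,(2z-\gamma-\gamma').$$

For small $\epsilon>0$, the coefficients of $f$ lie in $[-3,3]$, and

$$f(\gamma)>0>f(\gamma'),\qquad f(\gamma_e)\ge\eta\eta'/2 .$$

Let the root choose between two deterministic paths. One pays nothing. The other pays the three coefficients of $f$ in order of increasing degree. The first setting takes the latter path, which is optimal, and the second setting does not. After rescaling, the harm is at least $\eta\eta'/12$.

*The term $D$.* Assume $D>0$ and put $v=-q/D$. If $q\ne p'$, then $q$ is orthogonal to $p'-p$. If $q=p'$, then $\langle q,p'-p\rangle\ge0$. In both cases

$$\langle v,p'\rangle=-D\le\langle v,p\rangle .$$

Let $C_2=30\sqrt{C_1}$ and take $n_0\ge C_2^2$. Define

$$w=v+(C_2t,\,0),\qquad d=D-1.2\,C_2\,tt' .$$

Suppose $d>0$. Since $t'\le t/\sqrt2$,

$$d+\langle w,p\rangle\ge0.15\,C_2t^2,\qquad d+\langle w,p'\rangle\le-0.2\,C_2t'^2. \tag{6}$$

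Apply Lemma 1 with $W=n'$, $B=2$, and the two options

$$\big(d,\ ((w_1)_+,\,w_2)\big)\qquad\text{and}\qquad\big(0,\ ((-w_1)_+,\,0)\big).$$

The first score minus the second is $d+\langle w,p\rangle+w_1(X-t)$, where $X$ is $X_1$ or $X_2$ according to the sign of $w_1$. By Markov's inequality, with probability at least $3/4$,

$$|w_1(X-t)|\le4\sqrt{C_1}\,t^2<0.15\,C_2t^2 .$$

The same holds with primes in the second setting. By (6), the inferior option is chosen with probability at most $1/4$ in the first setting and at least $3/4$ in the second. The harm is at least $\gamma_e^3d/80$.

Finally, let $\mathcal H$ be the largest harm among these examples. In all cases,

$$tt'\le C\mathcal H/\gamma_e,\qquad D\le1.2\,C_2tt'+80\mathcal H/\gamma_e^3,\qquad \eta\eta'\le\max(12\mathcal H,D).$$

Thus $\rho\le C\mathcal H/\gamma_e^3$. □

The factor $\kappa$ cannot be deleted from Theorem 1. A single extra sample per pair can raise the loss to order $n^{-1/2}$, at every horizon.

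**Proposition 1.** *For every sufficiently large even $n$, there is an MDP with two actions and $O(n^4)$ states such that, for all $\gamma\in(0,\gamma_e]$,*

$$L_M(n,\gamma)\le Cn^{-3/2}\qquad\text{and}\qquad L_M(n+1,\gamma)\ge c\,\gamma_e^6\,n^{-1/2}.$$

The proof is in Appendix B.

## 5. PLANNING HORIZON & DATASET SIZE

### 5.1 Horizon schedules

We can now compare rules for lengthening the horizon as data arrive.

**Corollary 1.** *Fix $\gamma_e$, $b\in(0,\gamma_e)$ and $a\ge0$, and plan with $\gamma_n=\gamma_e-bn^{-a}$. Over MDPs with $|S||A|\le n^2$, the worst-case harm of moving from $n$ to $2n$ samples has the following order as $n\to\infty$, up to a factor $O(\log n)$.*

| Schedule exponent | Worst-case harm |
|---|---|
| $0\le a\le1/4$ | $n^{-2a}$ |
| $1/4\le a<1/2$ | $n^{-1/2}$ |
| $a=1/2$ | $n^{-1}$ |
| $1/2<a<1$ | $n^{-a}$ |
| $a\ge1$ | $n^{-1}$ |

PROOF. By Theorems 1 and 2, it suffices to compute $\rho$. For $a=0$ it is of constant order, and for $a=1/2$ we have $D=0$. In the remaining cases, the ray from $p'=(2^{-1/2}t,\,2^{-a}\eta)$ meets the two coordinate axes at distances $\Theta(t)$ and $\Theta(\eta)$ from the origin. Hence $D=\Theta(\min(t,\eta))$. Adding $tt'+\eta\eta'=\Theta(n^{-1}+n^{-2a})$ gives the table. □

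The exponent $1/2$ is isolated: every other exponent in $[0,1)$ has polynomially larger worst-case harm.

### 5.2 The only constraint

When $\eta$ is of order $n^{-1/2}$, the bounds on truncation error and estimation error are comparable. At this scale, the square-root law characterizes the possible losses.

**Theorem 3.** *Fix $\gamma_e$. Let $P$ be a nonempty finite set of pairs $(m,x)$, with $m$ a positive integer and $x\ge0$. For $\Lambda:P\to[0,\infty)$, the following are equivalent.*

1. *There are a constant $\alpha>0$ and MDPs $M_N$ with $\log(|S_N||A_N|)=o(\sqrt N)$ such that, for every $(m,x)\in P$,*
$$\lim_{N\to\infty}\sqrt N\,L_{M_N}\big(mN,\ \gamma_e-x/\sqrt N\big)=\alpha\,\Lambda(m,x).$$
2. *$\Lambda(m',x')\le\Lambda(m,x)$ whenever $m'>m$ and $x'\sqrt{m'}=x\sqrt m$.*

*When these hold, $O(N)$ states and $|P|+1$ actions suffice.*

PROOF. Assume statement 1, and take two pairs as in statement 2. Their settings have $D=0$, $\rho=O(1/N)$, and constant $\kappa$. By Theorem 1, the harm is at most $o(N^{-1/2})$. Statement 2 follows.

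Conversely, assume statement 2. Identify $(m,x)$ with the point $\bar p=(m^{-1/2},x)$, and group these points by rays from the origin. Consider one ray, with unit vector $e$. List its points as $r_1e,\dots,r_ke$ with $r_1<\dots<r_k$. Their prescribed losses satisfy $\Lambda_1\le\dots\le\Lambda_k$. Define

$$a_1=0,\qquad a_{j+1}=a_j+\frac{2(\Lambda_{j+1}-\Lambda_j)}{r_j+r_{j+1}} .$$

To the $j$th point assign the option

$$d_j=-\Lambda_j/\sqrt N,\qquad w_j=(\Gamma+a_j)e,$$

where $\Gamma$ is a large constant shared by all rays. Add a null option with $d=0$ and $w=0$. Apply Lemma 1 with $W=N\max m$ and a bound $B$ independent of $N$.

In the setting corresponding to $\bar p$, the score of option $j$, multiplied by $\sqrt N$, converges in probability to $-\Lambda_j+\langle w_j,\bar p\rangle$. At $\bar p=r_ie$, the limiting score of option $j+1$ minus that of option $j$ on the same ray is

$$(\Lambda_{j+1}-\Lambda_j)\Big(\frac{2r_i}{r_j+r_{j+1}}-1\Big).$$

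The second factor is positive for $j<i$ and negative for $j\ge i$. So every maximizer on this ray has $\Lambda_j=\Lambda_i$.

As a function of $\Gamma$, each score on this ray has slope $r_i$. An option on another ray $e'$ has slope $r_i\langle e,e'\rangle<r_i$, and the null option has slope zero. For large $\Gamma$, those options are strictly worse at every point of the ray that belongs to $P$.

Hence $\sqrt N$ times the planning loss converges in probability to $\gamma_e^3\Lambda_i/(20B)$. It is bounded, so its expectation converges too. □

**Corollary 2.** *Fix $\gamma_e$, positive integers $m_1<\dots<m_J$, and distinct numbers $x_1,\dots,x_k\ge0$. For each $i\le J$, prescribe any strict ranking of $x_1,\dots,x_k$. For all large $N$, there is one MDP with $O(N)$ states in which, for every $i$, the discounts $\gamma_e-x_l/\sqrt N$ have the prescribed ranking by expected loss at sample size $m_iN$. Consecutive losses in each ranking differ by $\Omega(N^{-1/2})$.*

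PROOF. Put $\Lambda(m_i,x_l)=k(J-i)+\operatorname{rank}_i(x_l)$, with ranks in $\{1,\dots,k\}$. Every entry at a larger sample size is below every entry at a smaller one, so Theorem 3 applies. □

Thus the loss need not be U-shaped in $\gamma$. Also, the best candidate horizon can decrease at every increase in sample size, even while every candidate improves.

## 6. RELATED WORK

Petrik and Scherrer [10] showed that a lower discount can offset approximation error, and Jiang et al. [1] did so for estimation error. The experiments of [1] concern particular distributions over MDPs, and our examples do not contradict them. Amit et al. [11] interpret discounting as regularization, and Khetarpal et al. [13] lengthen the horizon as experience accumulates across tasks. Rathnam et al. [12] identify discounting with a prior on transitions. A fixed prior of that kind gives $\eta=\Theta(1/n)$, and hence $\rho=\Theta(1/n)$ under doubling.

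The closest technical work is the minimax analysis of certainty equivalence by Azar et al. [2], Agarwal et al. [3], Li et al. [4], and Zurek and Chen [5]. Together with the truncation bound of [1], it bounds the harm by $\tilde O(t'+\eta')$ for fixed $\gamma_e$. Our Lemma 2 uses the leave-one-out device of [3], in the state-action form of [4]. The Gaussian coupling is Sakhanenko's [6]. Comparing two maximizers by combining their optimality inequalities is a standard argument for penalty methods.

In supervised learning, Loog et al. [14] showed that empirical risk minimization can become worse with more data. Mhammedi [15] and Bousquet et al. [16] obtain monotonicity guarantees by modifying the learner. Nakkiran et al. [17] show that tuning a ridge penalty restores monotonicity in certain linear models. Our results concern the unmodified planner. We know of no earlier matching bounds on how much its loss can increase.

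## 7. CONCLUSION

For fixed evaluation discount, large $n$, and MDPs of polynomial size, we determined to within a logarithm how much harm can come from at least doubling the data while changing the planning horizon. Holding $\sqrt n(\gamma_e-\gamma)$ constant makes that harm second order. At the scale $n^{-1/2}$, no other ordering between settings holds for all such MDPs. The sharp power of $1/(1-\gamma_e)$ remains open, as does the sharp rate when $n'/n$ is close to one.

## APPENDIX

## A. PROOF OF THEOREM 1

For $z\in[0,\gamma_e]$, let $\sigma_z(s,a)$ be the standard deviation of $r+zV^*_{M,z}(s')$ for one sample from $(s,a)$. This variable lies in $[0,H]$. Each function $z\mapsto zV^\pi_{M,z}(s')$ is $H^2$-Lipschitz, and so is their maximum over $\pi$. Therefore

$$\|\sigma_z\|_\infty\le H,\qquad \|\sigma_z-\sigma_{z'}\|_\infty\le H^2|z-z'|. \tag{7}$$

For a setting $(n,\gamma)$, write $V=V^*_{M,\gamma}$ and $\widehat V=V^*_{\widehat M,\gamma}$, and define

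$$\xi=\widehat R-R+\gamma(\widehat T-T)V .$$

Each entry of $\xi$ is an average of $n$ i.i.d. centered variables with standard deviation $\sigma_\gamma(s,a)$. Lemma 2 turns model error into reward error, and Lemma 3 makes that error nearly Gaussian.

**Lemma 2.** *Let $\ell\ge1$. With probability at least $1-6n|S||A|e^{-\ell}$, there is a table $\varepsilon$ with $\|\varepsilon\|_\infty\le5H^2\ell/n$ such that every optimal policy of $\widehat M$ at discount $\gamma$ is optimal for transitions $T$, rewards $R+\xi+\varepsilon$, and discount $\gamma$.*

PROOF. Put $\varepsilon=\gamma(\widehat T-T)(\widehat V-V)$. The optimal action values of $\widehat M$ satisfy

$$\widehat Q=\widehat R+\gamma\widehat T\widehat V=(R+\xi+\varepsilon)+\gamma T\widehat V .$$

So $\widehat Q$ solves the Bellman optimality equation of both models. It remains to bound $\varepsilon$.

By Hoeffding's inequality, $|\xi(s,a)|\le H\sqrt{\ell/(2n)}$ except with probability $2e^{-\ell}$ per pair. The empirical Bellman operator is a $\gamma$-contraction that moves $V$ by at most $\|\xi\|_\infty$. Outside these failure events,

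$$\|\widehat V-V\|_\infty\le H^2\sqrt{\ell/(2n)}. \tag{8}$$

Fix $(s,a)$. For $v\in[0,H]$, modify the empirical Bellman operator by replacing the action value at $(s,a)$ with the constant $v$. Let $V_v$ be its fixed point. Then $V_v$ is independent of the samples at $(s,a)$, and $V_{\widehat Q(s,a)}=\widehat V$. Moreover,

$$\|V_v-V_{v'}\|_\infty\le\max\big(|v-v'|,\ \gamma\|V_v-V_{v'}\|_\infty\big),$$

so $\|V_v-V_{v'}\|_\infty\le|v-v'|$.

Condition on the samples at all other pairs. For each $v\in\{0,H/n,\dots,H\}$, Hoeffding's inequality gives

$$\big|\big[(\widehat T-T)(V_v-V)\big](s,a)\big|\le\|V_v-V\|_\infty\sqrt{2\ell/n}$$

except with probability $2e^{-\ell}$. When all these inequalities hold, choose a grid point within $H/n$ of $\widehat Q(s,a)$. With (8), this yields

$$|\varepsilon(s,a)|\le\Big(H^2\sqrt{\tfrac{\ell}{2n}}+\tfrac Hn\Big)\sqrt{\tfrac{2\ell}n}+\tfrac{2H}n\le\frac{5H^2\ell}n .$$

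The failure probability per pair is at most $(2n+4)e^{-\ell}\le6ne^{-\ell}$. □

**Lemma 3** (Sakhanenko [6]; see also [7]). *There is an absolute constant $c_0>0$ with the following property. If $Y_1,\dots,Y_n$ are i.i.d. with mean zero, variance $\sigma^2$, and $|Y_i|\le1$, they can be coupled with a standard normal variable $Z$ so that*

$$\mathbb E\exp\Big(c_0\Big|\sum_iY_i-\sigma\sqrt n\,Z\Big|\Big)\le1+\sqrt n .$$

This is a special case of Sakhanenko's strong approximation theorem. Its hypothesis, $\mathbb E|Y_i|^3e^{|Y_i|/\tau}\le\tau\,\mathbb EY_i^2$, holds here with $\tau=2$. No lower bound on $\sigma$ is needed.

**Proof of Theorem 1.** Let $\ell=\log(20|S||A|n'/\delta)$.

*The coupling.* Draw an independent standard normal $Z(s,a)$ for each pair. Lemma 3, applied to the summands of $n\xi(s,a)/H$, gives a joint law for $Z(s,a)$ and the $n$ samples at $(s,a)$. Draw those samples from their conditional law given $Z(s,a)$, independently across pairs. Do the same for the setting $(n',\gamma')$, using the same $Z$. Each dataset has the correct distribution.

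By Markov's inequality,

$$|\xi(s,a)-t\sigma_\gamma(s,a)Z(s,a)|\le H\ell t^2/c_0$$

except with probability $(1+\sqrt n)e^{-\ell}$. Also $|Z(s,a)|\le\sqrt{2\ell}$ except with probability $2e^{-\ell}$.

Combine these bounds with Lemma 2 for both datasets. The total failure probability is at most $18n'|S||A|e^{-\ell}\le\delta$. Otherwise $\|Z\|_\infty\le\sqrt{2\ell}$, and under the true transitions:

- $\hat\pi$ is optimal at discount $\gamma$ for rewards $R+t\sigma_\gamma Z+\zeta$, with $\|\zeta\|_\infty\le CH^2\ell t^2$;
- $\hat\pi'$ is optimal at discount $\gamma'$ for rewards $R+t'\sigma_{\gamma'}Z+\zeta'$, with $\|\zeta'\|_\infty\le CH^2\ell t'^2$.

Products of tables are entrywise. We work on this event from now on.

*Two optimality inequalities.* Fix a state $s$. For a reward table $h$, let $\Delta_z(h)$ be the value of $\hat\pi$ at $s$ minus that of $\hat\pi'$, under transitions $T$, rewards $h$, and discount $z$. This is linear in $h$. It is also a power series in $z$ with coefficients bounded by $2\|h\|_\infty$. For $x\in[0,\gamma_e]$, define

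$$F(x)=\Delta_{\gamma_e-x}(R),\qquad G(x)=\Delta_{\gamma_e-x}(\sigma_{\gamma_e-x}Z).$$

Our goal is to bound $F(0)$.

By the coefficient bound and (7), there is $K=CH^3\ell$ such that $|F'|$, $|F''|$, $|G|$, and the Lipschitz constant of $G$ are all at most $K$. After enlarging $C$, the optimality of the two policies gives

$$F(\eta)+tG(\eta)\ge-Kt^2,\qquad F(\eta')+t'G(\eta')\le Kt'^2. \tag{9}$$

*Extrapolation along the ray.* Write $q=p'+u(p'-p)$ and put $\lambda=u/(1+u)$. Then

$$p'-\lambda p=(1-\lambda)q. \tag{10}$$

Subtract $\lambda$ times the first inequality in (9) from the second. Using the bounds on $G$,

$$F(\eta')-\lambda F(\eta)\le K\big(t'^2+\lambda t^2+|t'-\lambda t|+\lambda t|\eta-\eta'|\big).$$

The error bound for linear interpolation of $F$ at $\lambda\eta$, followed by $|F'|\le K$, gives

$$(1-\lambda)F(0)\le F(\eta')-\lambda F(\eta)+K|\eta'-\lambda\eta|+\tfrac K2\lambda(1-\lambda)\eta^2 .$$

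Combine these inequalities, divide by $1-\lambda$, and use (10):

$$F(0)\le K\Big(2D+(1+u)t'^2+ut^2+ut|\eta-\eta'|+\tfrac12\lambda\eta^2\Big). \tag{11}$$

*The second-order terms.* The point $q$ is the projection of the origin onto a convex set containing $p'$. Hence $D\le|p'|$ and

$$u|p-p'|=|p'-q|\le|p'| .$$

Also $t-t'=t(1-\sqrt{n/n'})\ge t/(2\kappa)$, so $ut\le2\kappa|p'|$. By (10), $\lambda|p|\le2|p'|$. Therefore

$$(1+u)t'^2+ut^2\le(1+4\kappa)|p||p'|,\qquad ut|\eta-\eta'|\le|p||p'|,\qquad \tfrac12\lambda\eta^2\le|p||p'| .$$

Since $q-p'$ is parallel to $p-p'$, we have

$$|\det(p,p')|=|\det(p-p',q)|\le\sqrt2\,D .$$

It follows that

$$|p||p'|\le\langle p,p'\rangle+|\det(p,p')|\le\sqrt2\,\rho .$$

Substituting in (11) gives $F(0)\le12\kappa K\rho$ for every $s$, which proves (2).

On this event, the second planning loss exceeds the first by at most $12\kappa K\rho$. Off the event, the excess is at most $H$. Taking $\delta=1/n'\le tt'\le\rho$ proves (3). □

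## B. PROOF OF PROPOSITION 1

Put $\theta=1/(n+1)$. The two root actions enter two complete $(n+1)$-ary trees of depth four. Each internal node moves to a uniformly random child. Each leaf chooses between a sure payment and a gamble with the same mean, paid at the next state, after which the process enters a sink.

- In the first tree, the sure payment is $-d$, and the gamble pays $-d\pm1$ with equal probability. The number $d>0$ is chosen below.
- In the second tree, the sure payment is $0$. The gamble pays $1-\theta$ with probability $\theta$, and $-\theta$ otherwise.

Unused actions pay $-10$ and lead to the sink, so they are never chosen. After rescaling, the planning loss is $\gamma_e^6d/20$ if the first tree is chosen, and zero otherwise.

Take $m\in\{n,n+1\}$ samples per pair. Call the empirical value of a root action, before rescaling and divided by $\gamma^6$, its score. The first score has mean $\beta(m)-d$. Because $n$ is even, (4) gives $\beta(n)=\beta(n+1)$.

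In the second tree, let $\hat\theta$ be the empirical success frequency at a leaf. It is either zero or at least $\theta$. The second score therefore has mean

$$g(m)=\mathbb E(\hat\theta-\theta)_+=\mathbb E(\theta-\hat\theta)_+=\theta(1-\theta)^m .$$

Note that $g(n)-g(n+1)=\theta^2(1-\theta)^n\ge\theta^2/e$. Choose

$$d=\beta(n)-\tfrac12\big(g(n)+g(n+1)\big)=(2\pi n)^{-1/2}+O(1/n).$$

The mean scores then favor the second tree by at least $\theta^2/(2e)$ when $m=n$. They favor the first tree by the same amount when $m=n+1$.

By four applications of (5), each score has variance at most $16/n^5$. Chebyshev's inequality shows that the decision agrees with the mean scores except with probability $O(1/n)$. Both bounds follow. □
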